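# Matching Under the Curse: Exactly How Far Apart Must Noisy High-Dimensional Features Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In feature matching, each of $n$ noisy vectors in $\mathbb R^d$ must be paired with its counterpart among $m=n+k$ other noisy vectors, $k$ of which are outliers. The minimax separation at which this becomes possible was known up to a constant factor, and Galstyan, Minasyan and Dalalyan asked for the sharp constant. For Gaussian noise of known common level and at most $n^{1+o(1)}$ outliers, we show that the threshold is $(4d\ln(n(k+1)))^{1/4}$ when $d\gg\ln n$, and $\max\{2\ln n,\,6\ln(k+1)\}^{1/2}$ when $d\ll\ln n$. In high dimensions, maximum likelihood can miss this threshold, whereas a hubness-corrected assignment attains it. We also find the smallest admissible inlier–outlier separation for any growing number of outliers. When the noise levels are unknown and arbitrary, we prove that this separation is $(1+o(1))\sqrt d$. That rate was previously known to be necessary only for a restricted class of estimators.

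## 1 Introduction

**Motivation.** Matching image descriptors, aligning word embeddings and linking records all amount to pairing two noisy views of the same ground truth. Typically one view also contains items that the other lacks. Collier and Dalalyan [4] asked how well separated the true features must be for the whole pairing to be recovered. Galstyan, Minasyan and Dalalyan [9] added outliers, found the order of the answer, and posed the sharp constant as an open problem [9, Remark 3]. The constant matters because all the usual estimators share the same rate, so rates cannot tell us which one to use.

Our starting point is the analysis of three noisy points by Vandaele, Kang, De Bie and Saeys [15]. They split a difference of two squared distances into a ground truth gap and an asymptotically normal fluctuation. The squared norm of the query's noise cancels. For standard normal noise, the leading variance that remains is $12d$.

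A matching involves many such comparisons, and they share points. Of the variance $12d$, inner products of noise vectors contribute $8d$, and the noise norms of the two candidates contribute $4d$. A candidate with a short noise vector looks close to everything: it is a *hub*. We show that *an outlier is either close to few inliers, so that it enters few dangerous comparisons, or close to many, in which case these inliers let us correct for its noise norm*. This replaces $12$ by $8$, and $8$ is optimal.

**Related Work.** The minimax rate is $(d\ln n)^{1/4}\vee(\ln n)^{1/2}$ without outliers [4], and the same with $nm$ in place of $n$ when there are outliers [9]. The high-dimensional upper and lower bounds in [9] differ by a factor of about $24$. Later work treats outliers on both sides [13] and unknown affine transformations [10], again up to constants.

For unknown noise levels, [9] shows that separation about $\sqrt{2d}$ suffices. It also shows that $\sqrt{d/20}$ does not suffice for distance-based M-estimators. Its lower bound for general estimators is only of order $(d\ln nm)^{1/4}$.

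Sharp thresholds are known when the features are drawn from a known Gaussian prior [6, 7]; see also [11, 16]. The lower bound in Theorem 2.3 uses this model and reproduces its threshold. What is new there is that *no configuration of features is harder*. Hubness was studied in [14], and subtracting an average distance to nearby points is the idea of the CSLS heuristic [5]. Our estimator is a denoised and capped version of that heuristic.

**Contributions.**

- We extend the three-point comparison to many simultaneous comparisons, and obtain the exact inlier–outlier threshold (Proposition 2.1 and Theorem 2.2).
- We determine the sharp minimax separation in high and low dimensions for up to $n^{1+o(1)}$ outliers (Theorems 2.3 and 2.6).
- We show that maximum likelihood is suboptimal in high dimensions when $m=2n$ (Example 2.4).
- We close the gap for unknown noise levels, including the constant (Theorem 3.1).

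## 2 Quantifying the Separation Needed for Matching

We work in the model of [4, 9].

- The ground truth consists of unknown features $\theta_1,\dots,\theta_m\in\mathbb R^d$ and an unknown injection $\pi^*:[n]\to[m]$. Indices in its image are *inliers*. The other $k=m-n$ indices are *outliers*.
- We observe $X_i=\theta_{\pi^*(i)}+\sigma_{\pi^*(i)}\xi_i$ for $i\le n$, and $Y_j=\theta_j+\sigma_j\zeta_j$ for $j\le m$. All $\xi_i,\zeta_j$ are independent $N(0,I_d)$ vectors.
- The separations $\kappa_{\rm in}$ and $\kappa_{\rm out}$ are the minima of $\|\theta_i-\theta_j\|/(\sigma_i^2+\sigma_j^2)^{1/2}$ over inlier–inlier and inlier–outlier pairs. Distances between outliers are unconstrained.

Let $\mathcal R(\kappa_1,\kappa_2)$ be the minimax value of $P(\hat\pi\ne\pi^*)$ over all parameters with $\kappa_{\rm in}\ge\kappa_1$ and $\kappa_{\rm out}\ge\kappa_2$. Limits are taken as $m\to\infty$. We call $\kappa^*$ the *sharp threshold* if, for every fixed $\epsilon\in(0,1)$,
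$$\mathcal R\big((1+\epsilon)\kappa^*,(1+\epsilon)\kappa^*\big)\to0,\qquad \mathcal R\big((1-\epsilon)\kappa^*,(1-\epsilon)\kappa^*\big)\to1 .$$

In this section the noise level is common and known, so we take $\sigma_j=1$. When analyzing an estimator, we relabel so that $\pi^*(i)=i$, and write $D_{ij}=\|\theta_i-\theta_j\|^2$. Separation $\kappa$ then means $D_{ij}\ge2\kappa^2$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the admissible parameters. Deferred proofs are in Appendix A.

### 2.1 When the Nearest Neighbor Is the Match: Many Comparisons of Three Points

Suppose that $e^t$ comparisons share $e^x$ queries. An error can arise from an unlucky query–partner pair, an unlucky rival, or both. The worst combination is measured by
$$\psi(x,t)=\sqrt y+\sqrt{t-y},\qquad y=\min\{x,t/2\}.$$

**Proposition 2.1.** *Let $t\to\infty$ with $t=o(d)$, and fix $\epsilon\in(0,1)$.*

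1. *Let $\mathcal P$ be a deterministic set of at most $e^t$ pairs $(i,j)$ with $i\le n$ and $j\ne i$. Suppose $D_{ij}\ge(1+\epsilon)\sqrt{12d}\,\psi(\ln n,t)$ on $\mathcal P$. Then w.h.p. $\|X_i-Y_i\|<\|X_i-Y_j\|$ for all $(i,j)\in\mathcal P$.*
2. *Let $n'$ inliers have $N(0,\tau^2I)$ features. Give each a set of $k'$ outliers with $N(0,\tau'^2I)$ features, where the sets may coincide and distinct features are independent. Suppose $t=\ln(n'k')$ and*
$$(\tau^2+\tau'^2)d\le(1-\epsilon)\sqrt{12d}\,\big(\sqrt{\ln n'}+\sqrt{\ln k'}\big).$$
*Then w.h.p. some $X_i$ is strictly closer to one of its outliers than to $Y_i$.*

In [9], detection regions are ranked by the smallest value of $\kappa_{\rm out}$ that they admit. The next result identifies this value.

**Theorem 2.2.** *Let $k\to\infty$ and $d/\ln m\to\infty$. Define $\kappa_\circ^2=\sqrt{3d}\,\psi(\ln n,\ln k)$, so that $\kappa_\circ^4=6d\ln k$ when $k\le n^2$. Fix $\epsilon\in(0,1)$.*

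1. *If $\kappa_{\rm out}\ge(1+\epsilon)\kappa_\circ$ and $\kappa_{\rm in}^2\ge16\sqrt{d\ln m}$, then matching each $X_i$ to its nearest $Y_j$ recovers $\pi^*$ w.h.p.*
2. *$\mathcal R(\kappa_1,(1-\epsilon)\kappa_\circ)\to1$, however large $\kappa_1$ is.*

### 2.2 Sharp Thresholds When All Features May Be Close

When inliers are as close to each other as they are to outliers, one outlier can compete with many inliers at once. This is the case covered by our main result.

**Theorem 2.3.** *Let $d/\ln m\to\infty$ and $\ln(k+1)\le(1+o(1))\ln n$. Then the sharp threshold is*
$$\kappa^*=\big(4d\ln(n(k+1))\big)^{1/4}.$$

The threshold is attained as follows. Put
$$a=\ln\max\{n,k+1\},\qquad b=\ln(k+1),\qquad u=4\sqrt{d(a+b)} .$$
Then $u=(1+o(1))\,2\kappa^{*2}$ is the critical squared distance. Fix $\epsilon\in(0,1)$ and a large integer $q=q(\epsilon)$. For $R\subseteq[n]$, let $w_R$ be the uniform probability vector on $R$. Let $\bar X_R$ be the mean of the $X_l$ over $R$, and let $V(R)$ be the mean of $\|X_l-\bar X_R\|^2$ over $R$.

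1. **Reference sets.** For each $S\subseteq[n]$ of size $q^2$, consider the sets $R$ of size $q^3$ with
$$\|\bar X_R-\bar X_S\|^2-d\|w_R-w_S\|^2\le3u/\sqrt q .\tag{1}$$
If there are any, keep one with the smallest $V(R)$. Let $\mathcal F$ be the family of sets kept.
2. **Local scales.** With $\min\emptyset=\infty$, put
$$h_j=\min_{R\in\mathcal F}\frac1{|R|}\sum_{l\in R}\|Y_j-X_l\|^2-2d+2\sqrt{da},\qquad \varphi_j=\min\Big\{h_j,\ \Big(\frac98+\frac\epsilon2\Big)u\Big\}.$$
3. **Assignment.** Output an injection minimizing $\sum_i\big(\|X_i-Y_{\pi(i)}\|^2-\varphi_{\pi(i)}\big)$.

We will prove that this recovers $\pi^*$ w.h.p. whenever $D_{ij}\ge(1+\epsilon)u$ for all $i\le n$ and $j\ne i$. The running time is polynomial for fixed $\epsilon$.

Step 1 prevents overfitting. If we minimized over all sets of size $q^3$, we would select points whose noise happens to align with that of $Y_j$. The family $\mathcal F$ has only $n^{q^2}$ members, too few for this to happen, yet it approximates the centroid of every tight cluster. The cap in Step 2 prevents isolated outliers from receiving too large a discount.

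**Example 2.4.** Let $m=2n$ and $d/\ln n\to\infty$. By Theorem 2.3, $\kappa^{*4}=(8+o(1))\,d\ln n$. The maximum likelihood estimator is least squares, which is Step 3 with $\varphi\equiv0$. It fails as soon as an outlier is closer to some $X_i$ than $Y_i$ is.

Apply Proposition 2.1.2 with $\tau=\tau'$ and $n'=k'=n$. W.h.p. all squared distances between the features are $(2+o(1))\tau^2d$. Hence, for each fixed $\epsilon>0$, least squares fails w.h.p. on some configuration with $\min\{\kappa_{\rm in},\kappa_{\rm out}\}^4\ge(12-\epsilon)\,d\ln n$.

With more outliers than inliers, we obtain the following bounds.

**Corollary 2.5.** *Let $k\ge n$, $d/\ln m\to\infty$ and $s=\sqrt{\ln n}+\sqrt{\ln m}$. Then $\mathcal R(\kappa,\kappa)\to1$ if $\kappa^2\le(1-\epsilon)\sqrt{2d}\,s$, and $\mathcal R(\kappa,\kappa)\to0$ if $\kappa^2\ge(1+\epsilon)\sqrt{3d}\,s$. If moreover $\ln n=o(\ln m)$, the sharp threshold is $(3d\ln m)^{1/4}$.*

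*Proof.* The first claim is Lemma A.2. The second is Proposition 2.1.1 with $t=\ln(nm)$. The third follows from the second and Theorem 2.2.2. ∎

In low dimensions, only a few separated inliers fit around any point, and no correction is needed.

**Theorem 2.6.** *Let $d=o(\ln n)$ and $\ln(k+1)\le(1+o(1))\ln n$. Then the sharp threshold is*
$$\kappa^*=\max\{2\ln n,\ 6\ln(k+1)\}^{1/2},$$
*and least squares attains it.*

## 3 Matching with Unknown Noise Levels

Now let the $\sigma_j$ be unknown, with $\max_j\sigma_j/\min_j\sigma_j\le r$, and put $\beta=(r^2-1)/(r^2+1)$. An outlier can then imitate an inlier exactly, by making up for its lower noise with a displaced feature. The following theorem shows that this determines the threshold. The *greedy rule* repeatedly matches the closest pair $(X_i,Y_j)$ among the unmatched points.

**Theorem 3.1.** *Let $k\ge1$, $\alpha\in(0,1)$, $t=\ln(nm/\alpha)\le d$ and $w=\sqrt{dt}$.*

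1. *If $\kappa_{\rm in}^2\ge16w$ and $\kappa_{\rm out}^2\ge\beta d+22w$, the greedy rule recovers $\pi^*$ with probability at least $1-\alpha$. With $\beta=1$, this holds for arbitrary noise levels.*
2. *If $\kappa_2^2\le\beta(d-2w)$, then $\mathcal R(\kappa_1,\kappa_2)\ge k/(k+1)-\alpha$ for every $\kappa_1$.*

*Proof.* (1) The variable $Q_{ij}=\|X_i-Y_j\|^2/(\sigma_i^2+\sigma_j^2)$ is noncentral $\chi^2_d$ with parameter $\lambda_{ij}=D_{ij}/(\sigma_i^2+\sigma_j^2)$. Put $f(\lambda)=\lambda-2\sqrt{(d+2\lambda)t}$. By [1, Lemma 8.1], each of the inequalities
$$Q_{ii}\le d+2w+2t,\qquad Q_{ij}\ge d+f(\lambda_{ij})\quad(j\ne i)$$
fails with probability at most $e^{-t}$. So all of them hold with probability at least $1-\alpha$, and then $Q_{ii}\le d+4w$.

The function $f$ increases for $\lambda\ge2t$. Since $t\le w\le d$, we have $f(16w)>4w$ and $f(\beta d+22w)>\beta d+8w$. For an inlier $j\ne i$, this gives
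$$\|X_i-Y_j\|^2>(\sigma_i^2+\sigma_j^2)(d+4w)\ge\min\{\|X_i-Y_i\|^2,\|X_j-Y_j\|^2\}.$$
For an outlier $j$, it gives
$$\|X_i-Y_j\|^2>(\sigma_i^2+\sigma_j^2)(1+\beta)(d+4w)\ge2\sigma_i^2(d+4w)\ge\|X_i-Y_i\|^2.$$
As long as all earlier matches are correct, every available wrong pair is therefore beaten by an available correct pair.

(2) Let $J=\pi^*(1)$ be uniform on $[k+1]$, with $\theta_J=0$ and $\sigma_J=r$. Give the other $k$ indices noise level $1$ and independent $N(0,(r^2-1)I)$ features. Place the remaining inliers arbitrarily far away. Whatever $J$ is, $X_1,Y_1,\dots,Y_{k+1}$ are i.i.d. $N(0,r^2I)$. So every estimator errs with probability at least $k/(k+1)$. The $k$ squared normalized distances from $\theta_J$ are distributed as $\beta\chi_d^2$, and all exceed $\beta(d-2w)$ with probability at least $1-ke^{-t}>1-\alpha$. ∎

Thus, for fixed $r>1$, $\alpha<1/2$ and $d\gg\ln m$, the inlier–outlier threshold is $(1+o(1))\sqrt{\beta d}$. Letting $r\to\infty$ gives $\sqrt d$. The inlier–inlier separation only needs to be of order $(d\ln m)^{1/4}$, even for arbitrary noise levels.

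## 4 Discussion and Conclusion

The comparison of two noisy distances determines the sharp constants of feature matching, once we account for which parts of its variance are shared between comparisons. It also gives a worst-case reason for hubness correction: with as many outliers as inliers, the correction lowers the required value of $\kappa^4$ by at least a third relative to maximum likelihood.

Some cases remain open. We do not determine the constant when $d\asymp\ln m$, for known but unequal noise levels, or in low dimensions with more than $n^{1+o(1)}$ outliers. When $n^{1+c}\le m\le n^C$ and both separations are equally small, Corollary 2.5 leaves a factor $(3/2)^{1/4}<1.11$. Finally, our estimator enumerates subsets of large constant size. We have not tested it numerically, and a practical version would be of interest.

## Appendix A: Theorems and Proofs

We use four standard facts.

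- **(F1)** Let $g$ be standard normal, $A$ symmetric and $Q=g^\top Ag-\operatorname{tr}A$. Each of $\pm Q$ exceeds $\sqrt{2t\operatorname{Var}Q}+2\|A\|t$ with probability at most $e^{-t}$ [2, 12].
- **(F2)** If $x\to\infty$ and $x=o(d)$, then $P\big(\pm(\chi_d^2-d)\ge2\sqrt{dx}\big)=e^{-(1+o(1))x}$ [8, Theorem 3.7.1].
- **(F3)** Of two centered Gaussian vectors, the one with larger increment variances has the larger expected maximum (Sudakov–Fernique, see [3]). The variance of the maximum is at most the largest coordinate variance [2]. The expected maximum of $N$ independent standard normals is at least $\sqrt{2\ln N}-O(1)$.
- **(F4)** Suppose a prior satisfies the separation constraints w.h.p., and the maximum a posteriori (MAP) matching is wrong w.h.p. Then $\mathcal R\to1$, since MAP minimizes the Bayes error. Features not needed in a construction are placed at known, very distant positions.

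Write $N_j=\|\zeta_j\|^2-d$ and $\tilde D_{ij}=D_{ij}+2\langle\theta_i-\theta_j,\xi_i-\zeta_j\rangle$. The decomposition underlying [15] is
$$\|X_i-Y_j\|^2-\|X_i-Y_i\|^2=\tilde D_{ij}+N_j-N_i+2\langle\xi_i,\zeta_i-\zeta_j\rangle.\tag{2}$$

An injection differs from $\pi^*$ by disjoint *cycles* and *paths*. Each has distinct inliers $i_1,\dots,i_\ell$ and reassigns $X_{i_s}$ to $Y_{i_{s+1}}$. For a cycle, $\ell\ge2$ and $i_{\ell+1}=i_1$. For a path, $\ell\ge1$ and $i_{\ell+1}$ is an outlier. An additive objective is uniquely minimized at $\pi^*$ if every cycle and every path strictly increases it.

### A.1 Comparisons of three points

**Proof of Proposition 2.1.** (1) Since $D_{ij}\ge\sqrt{dt}\gg t$, Gaussian tails give $\tilde D_{ij}\ge(1-o(1))D_{ij}$ on $\mathcal P$ w.h.p. Put
$$A_i=N_i-2\langle\xi_i,\zeta_i\rangle,\qquad B_{ij}=N_j-2\langle\xi_i,\zeta_j\rangle .$$
These are uncorrelated, each has variance $6d$, and (2) equals $\tilde D_{ij}-(A_i-B_{ij})$.

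Let $y=\min\{\ln n,t/2\}$ and $\lambda=\sqrt{y/(t-y)}\le1$. Write $A_i-B_{ij}=(1-\lambda)A_i+(\lambda A_i-B_{ij})$. If $\lambda<1$, then $y=\ln n$, and we apply (F1) at level $y+\sqrt t$ to the first term, over the $n$ inliers. We apply (F1) at level $t+\sqrt t$ to the second term, over $\mathcal P$. W.h.p., for all pairs in $\mathcal P$,
$$A_i-B_{ij}\le\sqrt{12d}\,\Big[(1-\lambda)\sqrt y+\sqrt{(1+\lambda^2)t}\Big]+o(\sqrt{dt}).$$
The bracket equals $\sqrt y+\sqrt{t-y}$, which proves the claim.

(2) Here $\tau,\tau'\to0$. Put $\rho=\tau^2/(1+\tau^2)$. Condition on the $X_i$, whose squared norms are all $(1+o(1))d$ w.h.p. Then $Y_i\sim N(\rho X_i,(1+\rho)I)$, while an outlier is $N(0,(1+\tau'^2)I)$. So the conditional mean of $\|X_i-Y_j\|^2$ exceeds that of $\|X_i-Y_i\|^2$ by
$$(2\rho-\rho^2)\|X_i\|^2+(\tau'^2-\rho)d=(1+o(1))(\tau^2+\tau'^2)d .$$

After centering, each of these squared distances has the form
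$$(1+o(1))(\chi^2_{d-1}+g^2-d)-(2+o(1))\sqrt d\,g,$$
with $g$ standard normal and independent of $\chi^2_{d-1}$. Let $x\to\infty$ with $x\le t$. Require the $\chi^2$ term to deviate by at least $\pm2\sqrt{dx/3}$, and $g$ to lie within $1$ of $\mp\sqrt{4x/3}$. This produces a deviation of at least $(1-o(1))\sqrt{12dx}$ in the chosen direction. By (F2), it has probability $e^{-(1+o(1))x}$.

Hence, w.h.p., the largest of the $n'$ independent centered partner distances is at least $\sqrt{12d\ln n'}-o(\sqrt{dt})$. When $\ln n'=o(t)$, this already follows from Chebyshev's inequality. Fix the inlier attaining this maximum. Its outliers are independent of the choice. In the same way, their smallest centered squared distance is at most $-\sqrt{12d\ln k'}+o(\sqrt{dt})$ w.h.p. Together these deviations exceed the gap between the means. ∎

**Proof of Theorem 2.2.** (1) Call a pair *near* if $D_{ij}<8\sqrt{d\ln m}$. Distinct inliers have $D_{ij}\ge32\sqrt{d\ln m}$. So they are never near each other, and each outlier is near at most one inlier. Apply Proposition 2.1.1 to the near pairs with $t=\ln k$. Apply it to the other pairs with $t=2\ln m$, noting that $\sqrt{12}\,\psi(\ln n,2\ln m)\le\sqrt{48\ln m}<8\sqrt{\ln m}$.

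(2) Form $n'=\min\{n,\lfloor\sqrt k\rfloor\}$ groups with known, very distant centers. Each has one inlier and $k'=\lfloor k/n'\rfloor$ outliers, in uniformly random order. Around its center, draw the inlier from $N(0,\tau^2I)$ and the outliers from $N(0,2\tau^2I)$, where $3\tau^2d=(1-\epsilon/2)\,2\kappa_\circ^2$. The separation constraints hold w.h.p.

Since $1+2\tau^2=(1+\rho)/(1-\rho)$, the posterior probability that $Y_j$ is the partner of its group's query $X$ is proportional to
$$\exp\Big(-\frac{\|Y_j-\rho X\|^2-(1-\rho)\|Y_j\|^2}{2(1+\rho)}\Big)\ \propto\ \exp\Big(-\frac{\rho\|Y_j-X\|^2}{2(1+\rho)}\Big).$$
So MAP is exactly the nearest neighbor rule. It fails w.h.p. by Proposition 2.1.2, and (F4) applies. ∎

### A.2 The upper bound in Theorem 2.3

Assume $D_{ij}\ge(1+\epsilon)u$ for $i\le n$ and $j\neq i$. Note that $b\le a$, $m\le2e^a$, $a=o(u)$ and $4\sqrt{da}\le u$. For an inlier $i$ and an outlier $j$, define the log-rank
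$$\gamma_{ij}=\ln\#\{l\le n:D_{lj}\le D_{ij}\}\in[0,a].$$
Comparison with the harmonic sum gives $\sum_{i\le n}e^{-\gamma_{ij}}\le1+a$.

**Lemma A.1.** *If $q$ is large enough in terms of $\epsilon$, then w.h.p. the following hold.*

*(a) $h_j\ge N_j+(1+\epsilon/2)u$ for every inlier $j$.*

*(b) $h_j\le N_j+D_{ij}+2\sqrt d\,(\sqrt a-\sqrt{\gamma_{ij}})+\epsilon u/4$ for every outlier $j$ and inlier $i$ with $D_{ij}\le2u$ and $\gamma_{ij}\ge a/5$.*

*Proof.* Below, $R$ and $S$ range over subsets of $[n]$ of sizes $q^3$ and $q^2$, and bars denote averages. The integer $q\ge2$ is fixed as $m\to\infty$, and constants in $O(\cdot)$ are absolute. The following events hold w.h.p.

**(E1)** Let $v$ be any vector of the form $\theta_j-\theta_l$, $\theta_j-\bar\theta_R$ or $\bar\theta_R-\bar\theta_S$. Its inner product with every noise vector is at most $C_q\|v\|\sqrt a=o(\|v\|^2+u)$ in absolute value. This is a union bound over $m^{O(q^3)}$ Gaussian variables. It extends to averages of noise vectors.

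**(E2)** For $w=w_R$ and $w=w_R-w_S$,
$$\Big|\,\big\|\textstyle\sum_lw_l\xi_l\big\|^2-d\|w\|^2\Big|\le2u/\sqrt q .$$
Moreover, $\|\bar\xi_R\|^2\le2d/q^3$. Both follow from (F1) at level $3q^3a$, using $\|w\|^2\le2/q^2$.

**(E3)** $|\langle\zeta_j,\bar\xi_R\rangle|\le u/\sqrt q$ for all $j$ and all $R\in\mathcal F$. Indeed, $\mathcal F$ depends only on the $X_l$ and has at most $e^{q^2a}$ members. Given the $X_l$ and (E2), each inner product is normal with variance at most $2d/q^3$. It exceeds $\sqrt{8da/q}$ in absolute value with probability at most $2e^{-2q^2a}$.

**(E4)** $\min_l\|\xi_l\|^2\ge d-2\sqrt{da}-o(u)$, by (F1).

**(E5)** Whenever $\gamma_{ij}\ge a/5$, at least $q^3$ inliers $l$ with $D_{lj}\le D_{ij}$ satisfy
$$\|\xi_l\|^2\le d-2\sqrt{d(1-1/q)\gamma_{ij}}\le d-2\sqrt{d\gamma_{ij}}+u/q .$$
By (F2), the number of such inliers is binomial with mean at least $e^{a/(10q)}$. A Chernoff bound and a union bound over $(i,j)$ give the claim.

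For (a), let $R\in\mathcal F$ and expand the mean of $\|Y_j-X_l\|^2$ over $R$. At most one $l$ equals $j$. By (E1), (E3) and (E4), this mean is at least
$$(1-q^{-3})(1+\epsilon)u+2d+N_j-2\sqrt{da}-2u/\sqrt q-o(u).$$
This gives (a) for large $q$.

For (b), let $R_0$ consist of $q^3$ inliers supplied by (E5), and put $c=\bar\theta_{R_0}$. Then
$$\|\theta_j-c\|^2+q^{-3}\sum_{l\in R_0}\|\theta_l-c\|^2=q^{-3}\sum_{l\in R_0}D_{lj}\le D_{ij}\le2u.\tag{3}$$
As in Maurey's sampling argument, a uniformly random $S\subseteq R_0$ of size $q^2$ has $E\|\bar\theta_S-c\|^2\le2u/q^2$. Fix an $S$ meeting this bound.

By (E1) and (E2), $R_0$ satisfies (1) for this $S$. So Step 1 keeps some $R$ that satisfies (1) and has $V(R)\le V(R_0)$. The same two events turn (1) into $\|\bar\theta_R-\bar\theta_S\|^2\le6u/\sqrt q$. Hence $\|\bar\theta_R-c\|=O(q^{-1/4}\sqrt u)$. By (E1)–(E3) and (3),
$$\|Y_j-\bar X_R\|^2\le\|\theta_j-c\|^2+d+N_j+d/q^3+O(q^{-1/4}u).$$
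By (E1), (E2) and (E5),
$$\begin{aligned}V(R_0)&=q^{-3}\sum_{l\in R_0}\|X_l-c\|^2-\|\bar\xi_{R_0}\|^2\\&\le q^{-3}\sum_{l\in R_0}\|\theta_l-c\|^2+d-2\sqrt{d\gamma_{ij}}-d/q^3+O(q^{-1/2}u).\end{aligned}$$
The mean of $\|Y_j-X_l\|^2$ over $R$ equals $\|Y_j-\bar X_R\|^2+V(R)$. Adding the two bounds and using (3) gives (b) for large $q$. ∎

**Proof of the upper bound.** We work on the events above. By (E1), $\tilde D_{ij}\ge(1-o(1))D_{ij}$ for all $i\le n$ and $j\ne i$. For a cycle or path of length $\ell$, put
$$W=2\sum_{s=1}^\ell\langle\xi_{i_s},\zeta_{i_s}-\zeta_{i_{s+1}}\rangle .$$
This quadratic form has variance $8\ell d$ and operator norm at most $2$. All terms $o(\ell u)$ below are uniform over cycles and paths.

*Cycles.* The terms $N_j$ and $\varphi_j$ cancel. There are at most $e^{\ell a}$ cycles of length $\ell$. By (F1) at level $\ell(a+\sqrt a)$, w.h.p. every cycle has $W\ge-4\ell\sqrt{da}-o(\ell u)$. By (2), it increases the objective by at least $\epsilon\ell u-o(\ell u)>0$.

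*Paths.* Let the path end at the outlier $j$, and write $D=D_{i_\ell j}$ and $\gamma=\gamma_{i_\ell j}$. By (2), it changes the objective by
$$\Delta\ge(\ell-1)(1+\epsilon)u+(1-o(1))D+W+(\varphi_{i_1}-N_{i_1})+(N_j-\varphi_j)-o(\ell u).\tag{4}$$
Let $e_1=1$ if the cap is active at $i_1$, and $e_1=0$ otherwise. By Lemma A.1(a),
$$\varphi_{i_1}-N_{i_1}\ge(1+\epsilon/2+e_1/8)u-e_1N_{i_1}.\tag{5}$$

Put
$$\nu=\frac{(\ell-1)a+\gamma+b}{a+b},\qquad z=\frac{a-\gamma}{a+b},$$
so that $\nu\le\ell-z$. The sum of $e^{-\nu(a+b)}$ over all paths of length $\ell$ is at most $1+a$. For $e,e'\in\{0,1\}$, the form $W-eN_{i_1}+e'N_j$ has variance $(8\ell+2e+2e')d$ and operator norm at most $3$. Apply (F1) at level $\nu(a+b)+\ell\sqrt a$. W.h.p., for all paths and all $e,e'$,
$$W-eN_{i_1}+e'N_j\ge-u\sqrt{\big(\ell+(e+e')/4\big)\nu}-o(\ell u).\tag{6}$$
We distinguish three cases.

**Case 1: $\gamma\ge a/5$ and $D\le2u$.** Use $\varphi_j\le h_j$, Lemma A.1(b), and (6) with $(e,e')=(e_1,0)$. By the AM–GM inequality, the square root in (6) is at most $\ell+e_1/8-z/2$. So (4) and (5) give
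$$\Delta\ge(\ell-\tfrac34)\epsilon u+\tfrac12uz-2\sqrt d\,(\sqrt a-\sqrt\gamma)-o(\ell u).$$
Now
$$\tfrac12uz=2\sqrt d\,(\sqrt a-\sqrt\gamma)\,\frac{\sqrt a+\sqrt\gamma}{\sqrt{a+b}},$$
and the last fraction is at least $(1+5^{-1/2})/\sqrt2>1$. Hence $\Delta>0$.

In the other two cases, we bound $\varphi_j$ by the cap and use (6) with $(e,e')=(e_1,1)$. This gives
$$\frac\Delta u\ge(\ell-1)(1+\epsilon)+(1-o(1))\frac Du+\frac{e_1-1}8-\sqrt{\Big(\ell+\frac{e_1+1}4\Big)\nu}-o(\ell).\tag{7}$$

**Case 2: $\gamma<a/5$.** We claim that the square root in (7) is at most $\ell+(e_1-1)/8$. For $\ell\ge2$, we have $\nu\le\ell-1/2$, and AM–GM applies. For $\ell=1$, the inequality $b\le a$ gives $\nu\le3/5$, and
$$\tfrac54\cdot\tfrac35<\big(\tfrac78\big)^2,\qquad \tfrac32\cdot\tfrac35<1 .$$
Since $D\ge(1+\epsilon)u$, it follows that $\Delta/u\ge\epsilon\ell-o(\ell)>0$.

**Case 3: $D>2u$.** Since $\nu\le\ell$, the square root is at most $\ell+(e_1+1)/8$. Hence $\Delta/u\ge(\ell-1)\epsilon+3/4-o(\ell)>0$.

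So w.h.p. every cycle and every path strictly increases the objective. ∎

### A.3 The lower bound in Theorem 2.3

**Lemma A.2.** *Let $d/\ln m\to\infty$ and $U=\sqrt{8d}\,\psi\big(\ln n,\ln(n(k+1))\big)$. If $2\kappa^2\le(1-\epsilon)U$, then $\mathcal R(\kappa,\kappa)\to1$.*

Under the assumptions of Theorem 2.3, $U=(1+o(1))u$. The lemma therefore completes its proof.

*Proof.* Let $\pi^*$ be uniform. Let the features be i.i.d. $N(0,\tau^2I)$ with $2\tau^2d=(1-\epsilon/2)U$. Then $\tau\to0$, and the separation constraints hold w.h.p.

Divide all observations by $\sqrt{1+\tau^2}$ and put $\rho=\tau^2/(1+\tau^2)$. The MAP matching maximizes
$$\sum_i\Big(\langle X_i,Y_{\pi(i)}\rangle-\frac\rho2\|Y_{\pi(i)}\|^2\Big).$$
We can write $Y_i=\rho X_i+\sqrt{1-\rho^2}\,Z_i$ for inliers and $Y_j=Z_j$ for outliers, with all $X_i,Z_j$ independent standard normal vectors. W.h.p. all observations have squared norm $d+O(U)$, and $|\langle X_i,X_l\rangle|=O(U)=o(d)$ for $i\ne l$. Condition on such $X_i$.

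*Suppose $k\ge1$.* Reassigning $X_i$ to the outlier $j$ gains $\Gamma_{ij}-\rho d+o(U)$, where
$$\Gamma_{ij}=\big\langle X_i,\ Z_j-\sqrt{1-\rho^2}\,Z_i\big\rangle .$$
Up to a uniform factor $1+o(1)$, this process has the same increment variances as $\sqrt d\,(G_i+G_{ij})$, where the $G$'s are independent standard normals.

Form $\lfloor n/g\rfloor$ blocks of $g=\min\{n,\lfloor\sqrt{nk}\rfloor\}$ rows. In each block, select the row with the largest $G_i$. Then maximize $G_{ij}$ over the selected rows and all outliers. The second step is independent of the values of the selected $G_i$, so
$$E\max_{i,j}(G_i+G_{ij})\ge\sqrt{2\ln g}+\sqrt{2\ln(k\lfloor n/g\rfloor)}-O(1)=(1-o(1))\frac U{2\sqrt d}.$$
By (F3), $\max\Gamma_{ij}\ge(1-o(1))U/2$ w.h.p. Since $\rho d\le(1-\epsilon/2)U/2$, some reassignment has a positive gain.

*Suppose $k=0$.* Transposing $i$ and $l$ gains $\sqrt{1-\rho^2}\,\Gamma_{il}-2\rho d+o(U)$, where $\Gamma_{il}=\langle X_i-X_l,Z_l-Z_i\rangle$. The comparison process is now $\sqrt d\,(G_i+G_l+\sqrt2\,G_{il})$, indexed by unordered pairs. Select the best row in each block of size $\lfloor\sqrt n\rfloor$, and then the best pair of selected rows. This shows that the expected maximum is at least $(4-o(1))\sqrt{d\ln n}=(1-o(1))U$. By (F3), some transposition has a positive gain w.h.p.

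In both cases MAP is wrong w.h.p., and (F4) applies. ∎

### A.4 Low dimensions

**Proof of Theorem 2.6.** Let $\delta=\sqrt2\,\kappa$ be the guaranteed distance between features.

*Upper bound.* Consider a cycle or path of length $\ell$ that does not increase the least squares objective. Stack the vectors $\theta_{i_s}-\theta_{i_{s+1}}$, $\xi_{i_s}-\zeta_{i_s}$ and $\xi_{i_s}-\zeta_{i_{s+1}}$ into $T$, $A$ and $B$. Then $\|T+B\|\le\|A\|$, so
$$\|T\|^2\le2(\|A\|^2+\|B\|^2)\le2\mu\,\mathcal E .$$
Here $\mathcal E$ is the total squared norm of the at most $2\ell+1$ noise vectors involved. The constant $\mu$ is found as follows.

The sum $\|A\|^2+\|B\|^2$ is the Laplacian form of a path or cycle graph, so $\mu=4$ always works. For a path with $\ell=1$, the graph has three vertices and $\mu=3$ works. For a cycle, $T$ has mean zero over $s$, and $A$ and $B$ have equal means. So we may first center the $\xi$'s and the $\zeta$'s separately. This removes the top eigenvector of the $2\ell$-cycle and leaves the eigenvalue $2+2\cos(\pi/\ell)$. Thus we can take $\mu=2$ for $\ell=2$ and $\mu=3$ for $\ell=3$. In all cases $\ell/(4\mu)\ge1/c$, where $c=4$ for cycles and $c=12$ for paths.

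Fix a small $\eta>0$. A Chernoff bound for $\mathcal E$, together with $\|T\|^2\ge\ell\delta^2$, bounds the probability of this event by
$$\eta^{-3\ell d/2}e^{-(1-\eta)\|T\|^2/(4\mu)}\le\eta^{-3\ell d/2}\,e^{-(1-3\eta)\delta^2/c}\,e^{-\eta\ell\delta^2/16}\,e^{-\eta\|T\|^2/16}.$$
By a volume comparison, at most $(2p+3)^d$ inliers lie within distance $(p+1)\delta$ of any point $y$, for $p=0,1,\dots$. Since $d=o(\delta^2)$, eventually $\sum_{l\le n}e^{-\eta\|y-\theta_l\|^2/16}\le4^d$.

Sum over cycles starting from an inlier, and over paths backward from their outlier. The total error probability is at most
$$\Big(ne^{-(1-3\eta)\delta^2/4}+ke^{-(1-3\eta)\delta^2/12}\Big)\sum_{\ell\ge1}\Big(4^d\eta^{-3d/2}e^{-\eta\delta^2/16}\Big)^\ell .$$
This tends to zero when $\kappa\ge(1+\epsilon)\kappa^*$ and $\eta$ is small enough.

*Lower bound.* We use distant groups, each with an independent uniform choice between two hypotheses. All means lie on the first coordinate axis.

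First take $\lfloor n/2\rfloor$ groups in which $(X_1,X_2,Y_1,Y_2)$ has mean $(0,\delta,0,\delta)$ or $(0,\delta,\delta,0)$. The Bayes error in each group is $\Phi(-\delta/\sqrt2)=e^{-(1+o(1))\delta^2/4}$, where $\Phi$ is the standard normal distribution function.

Alternatively, take $\min\{n,k\}$ groups in which $(X,Y_1,Y_2)$ has mean $(0,0,\delta)$ or $(2\delta/3,-\delta/3,2\delta/3)$. The partner of $X$ is $Y_1$ in the first case and $Y_2$ in the second. The Bayes error in each group is $\Phi(-\delta/\sqrt6)=e^{-(1+o(1))\delta^2/12}$.

If $\kappa=(1-\epsilon)\kappa^*$, then in one of these constructions the number of groups times the error per group diverges. The groups are independent, so MAP is wrong w.h.p., and (F4) applies. ∎
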